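# How Much Milder Is the Elastic-Net Condition? A Sharp Factor of Two for Support Consistency of Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic-net multiple kernel learning (MKL) is known to be support consistent under a milder condition than block-$\ell_1$ MKL. We ask how many more target functions it recovers. Fix the kernels and a sparse target, and consider the $2^d$ targets obtained by changing the signs of its $d$ active components. We prove that the number of these on which elastic-net MKL fails is at least half the number that violate the block-$\ell_1$ irrepresentable condition. This holds even if the vanishing regularization parameters are chosen with knowledge of the target and the data. With $q$ dense regularizers the factor is $2^q$, and it is attained for every $q$. The proof rests on a strengthening of Kahane's contraction principle, in which an infimum over a ray of weights is moved inside the probability with no loss in the constant. For rank-one kernels we also treat finite samples and arbitrary regularization parameters. There the largest possible gain is $2^{\eta^2+O(1+\eta)}$, where $\eta^2$ is the total squared relative error tolerated in the coefficients.

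## 1 Introduction

*Multiple kernel learning* (MKL) fits a function and a combination of candidate kernels in one convex problem (Lanckriet et al., 2004). Its basic form is block-$\ell_1$ regularization (Bach et al., 2004), which discards some of the kernels. The method is *support consistent* if it keeps exactly the active kernels with probability tending to one. Bach (2008) showed that this is governed by an *irrepresentable condition*, extending the one for the lasso (Zhao and Yu, 2006).

The *elastic net* (Zou and Hastie, 2005) adds a squared regularizer. Yuan and Lin (2007) derived its irrepresentable condition in linear regression. Jia and Yu (2010) extended the analysis to high dimensions and gave examples in which the elastic net succeeds and the lasso fails. Suzuki, Tomioka and Sugiyama (2011) obtained the condition for elastic-net MKL. That it is milder than Bach's condition is one of their reasons for recommending the method.

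However, an implication between two conditions does not say how far apart they are. Later comparisons address other criteria, such as convergence rates (Suzuki and Sugiyama, 2013), or Hamming errors for weak signals under block-diagonal designs (Ke and Wang, 2022). To our knowledge, no bound on the gain in support consistency that holds for all designs is known, even for the ordinary elastic net.

On a single target one method can succeed and the other fail, so a comparison has to count targets. We keep the shapes and sizes of the active components fixed and count sign patterns. Random signs are a standard model in the analysis of the lasso (Candès and Plan, 2009), and Tardivel and Bogdan (2018) used the proportion of sign patterns to compare recovery conditions on given designs. One might expect the gain to grow with the number $d$ of active kernels, since the balance between the two regularizers can be tuned separately for each of the $2^d$ patterns. It does not. We prove three results.

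- Elastic-net MKL can at most halve the proportion of targets on which block-$\ell_1$ MKL is inconsistent, apart from the boundary case of Bach's condition. Each further block-$\ell_p$ regularizer can at most halve it again. These factors are attained.

- For vectors $z_j$ in any normed space, positive numbers $r_j$ and $t$, and independent uniform signs $\epsilon_j$,
$$
\mathrm P\Big(\Big\|\sum_j\epsilon_jz_j\Big\|>t\Big)\le 2\,\mathrm P\Big(\inf_{\alpha\ge0}\Big\|\sum_j(1+\alpha r_j)\epsilon_jz_j\Big\|>t\Big).\tag{1}
$$
With one fixed $\alpha$ in place of the infimum, this is Kahane's contraction principle, with the same constant.

- Larger gains are possible if the estimate is allowed to be distorted. For rank-one kernels, at any sample size and in any dimension, we determine the trade-off. To first order, each unit of total squared relative error allows one more halving.

Thus dense regularization enlarges the set of recoverable targets, but in the regime of consistent estimation it cannot make a frequent failure rare.

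## 2 Preliminaries

This section defines the estimators and the seminorm that governs their support.

### 2.1 Formulation

We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$ with $x_i\sim\Pi$ and $y_i=\sum_{m=1}^Mf_m^*(x_i)+\xi_i$. Each $f_m^*$ lies in a reproducing kernel Hilbert space $\mathcal H_m$ with kernel $k_m$. Fix exponents $1=p_0<p_1<\dots<p_q$. For $\lambda_0>0$ and $\lambda_1,\dots,\lambda_q\ge0$, consider
$$
\min_{f_m\in\mathcal H_m}\ \frac1{2n}\sum_{i=1}^n\Big(y_i-\sum_{m=1}^Mf_m(x_i)\Big)^2+\sum_{m=1}^M\psi_\lambda(\|f_m\|_{\mathcal H_m}),\qquad \psi_\lambda(t)=\sum_{l=0}^q\frac{\lambda_l}{p_l}t^{p_l}.\tag{2}
$$
The case $q=0$ is block-$\ell_1$ MKL, and $q=1$, $p_1=2$ is elastic-net MKL. Other exponents give the dense regularizers of block-$\ell_p$ MKL (Kloft et al., 2009). The *support* of a minimizer $\hat f$ is $\{m:\hat f_m\neq0\}$.

Write $|\lambda|=\sum_l\lambda_l$. A sequence of parameters is *admissible* if
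$$
|\lambda|\to0\quad\text{and}\quad\sqrt n\,|\lambda|\to\infty\qquad\text{in probability}.
$$
It may depend on both the data and the target. This includes all sequences allowed in Theorem 4 of Suzuki et al. (2011).

### 2.2 Notations and Assumptions

The active set is $I_0=\{1,\dots,d\}$, its complement $J_0$ is nonempty, and $r_j=\|f_j^*\|_{\mathcal H_j}>0$ for $j\in I_0$. Define $T_m:L_2(\Pi)\to\mathcal H_m$ by $T_m\varphi=\int k_m(\cdot,x)\varphi(x)\,d\Pi(x)$.

**Assumption 1 (Basic Assumptions).**

- (A1) $\mathrm E[\xi\mid x]=0$ and $\mathrm E[\xi^2\mid x]\le\sigma^2$.
- (A2) Each $\mathcal H_m$ is separable, and $k_m$ is measurable with $\sup_xk_m(x,x)\le1$.
- (A3) For $j\in I_0$, $f_j^*=T_j\gamma_j$ for some $\gamma_j\in L_2(\Pi)$.

**Assumption 2 (Incoherence of the Active Kernels).**

- (A4) There is $\kappa>0$ with $\|\sum_{j\in I_0}h_j\|_{L_2(\Pi)}^2\ge\kappa\sum_{j\in I_0}\|h_j\|_{L_2(\Pi)}^2$ for all $h_j\in\mathcal H_j$.

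(A3) is the smoothness condition of Bach (2008) and Suzuki et al. (2011). (A4) follows from their assumption that the joint correlation operator is invertible.

Let $\iota:\bigoplus_{j\in I_0}\mathcal H_j\to L_2(\Pi)$ map $h$ to $\sum_jh_j$, and let $L_0$ be the closure of its range. By (A3) and (A4),
$$
|\langle f_j^*,h_j\rangle_{\mathcal H_j}|=|\langle\gamma_j,h_j\rangle_{L_2(\Pi)}|\le\kappa^{-1/2}\|\gamma_j\|\,\|\iota h\|.
$$
Hence there is a unique $\varphi_j\in L_0$ such that
$$
\langle\varphi_j,\iota h\rangle_{L_2(\Pi)}=\langle f_j^*,h_j\rangle_{\mathcal H_j}/r_j\qquad\text{for all }h.\tag{3}
$$
We define a seminorm on $\mathbb R^d$ by
$$
N(w)=\max_{m\in J_0}\Big\|\sum_{j=1}^dw_jT_m\varphi_j\Big\|_{\mathcal H_m}.\tag{4}
$$

Products, quotients and powers of vectors are taken coordinatewise. For $\alpha\in[0,\infty)^q$, put
$$
b_l=p_l-1,\qquad w_\alpha=\mathbf 1+\sum_{l=1}^q\alpha_lr^{b_l},\qquad|\alpha|=\sum_{l=1}^q\alpha_l .
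$$

For $\epsilon\in\{\pm1\}^d$, let $f^\epsilon=\sum_j\epsilon_jf_j^*$, and let $\mathrm P_\epsilon$ be the uniform distribution on sign patterns. We call $f^\epsilon$ *recoverable* if, with data generated from $f^\epsilon$, there is an admissible sequence for which every minimizer of (2) has support $I_0$ with probability tending to one. We denote by $\pi_q$ the proportion of patterns for which $f^\epsilon$ is not recoverable.

**Table 1: Main notation.**

| Symbol | Meaning |
|---|---|
| $d$, $M$ | Numbers of active and candidate kernels |
| $q$ | Number of dense regularizers in (2) |
| $r_j$ | Norm of the $j$-th active component |
| $N$ | The irrepresentability seminorm (4) |
| $\pi_0$, $\pi_q$ | Proportion of unrecoverable targets, without and with dense regularizers |

## 3 Gain of Dense Regularization in the Large Sample Limit

In this section the kernels and the components $f_j^*$ are fixed as $n$ grows. All proofs are in the appendices.

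### 3.1 Conditions for Support Consistency

The first statement expresses the known conditions through $N$ and extends them to general exponents and data-dependent parameters.

**Proposition 1.** *Assume (A1–A4), and let the target be $f^\epsilon$.*

1. *If $N(w_\alpha\epsilon)<1$ for some $\alpha\ge0$, then $f^\epsilon$ is recoverable.*
2. *Suppose that there is $c>0$ such that*
$$
N(w_\alpha\epsilon)\ge1+c(1+|\alpha|)\qquad\text{for all }\alpha\ge0.\tag{5}
$$
*Then, for every admissible sequence, the probability that some minimizer of (2) has support $I_0$ tends to zero.*

For $q=0$ this is Bach's irrepresentable condition, and it gives
$$
\mathrm P_\epsilon(N(\epsilon)>1)\le\pi_0\le\mathrm P_\epsilon(N(\epsilon)\ge1).\tag{6}
$$
For the elastic net, the conditions of Suzuki et al. (2011) are stated in terms of
$$
\max_{m\in J_0}\big\|\Sigma_{m,I_0}(\Sigma_{I_0,I_0}+\lambda_1)^{-1}(D+\alpha)f^*_{I_0}\big\|_{\mathcal H_m},
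$$
where, in our notation, $\Sigma_{m,I_0}=T_m\iota$, $\Sigma_{I_0,I_0}=\iota^*\iota$, $D=\mathrm{Diag}(1/r_j)$ and $\alpha=\lambda_1/\lambda_0$. For fixed $\alpha$ this converges to $N(w_\alpha)$, because $\iota(\iota^*\iota+\lambda_1)^{-1}\iota^*$ converges strongly to the identity on $L_0$. So the ridge term inside the inverse disappears in the limit. What remains is that the $j$-th component receives the weight $1+\alpha r_j$. These weights can help only by creating cancellation, and they are useless if all $r_j$ are equal.

### 3.2 The Factor of Two

Our main result limits how often such cancellation can be arranged.

**Theorem 2.** *Assume (A1–A4). There is a set $B$ of sign patterns with*
$$
\mathrm P_\epsilon(B)\ge2^{-q}\,\mathrm P_\epsilon(N(\epsilon)>1)
$$
*such that, for every target $f^\epsilon$ with $\epsilon\in B$ and every admissible sequence, the probability that some minimizer of (2) has support $I_0$ tends to zero. In particular, if no pattern has $N(\epsilon)=1$, then*
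$$
2^{-q}\pi_0\le\pi_q\le\pi_0 .
$$

For the elastic net, this says that the targets it rescues never outnumber those on which it still fails. The constant does not depend on $d$, $M$, the kernels, or the norms $r_j$. By averaging, the bound holds for any distribution of targets satisfying (A3) and (A4) that is invariant under sign changes of the components. Independent centered Gaussian processes of sufficient smoothness are an example.

The bound cannot be improved.

**Theorem 3.** *For every $q\ge1$ and all exponents $1<p_1<\dots<p_q$, there is a problem satisfying (A1–A4), with $d=q+2$ and $M=q+4$, in which $N(\epsilon)>1$ for all $\epsilon$ and*
$$
\pi_0=1,\qquad\pi_q=2^{-q}.
$$
*Its kernels have rank one and equal traces, and the active kernels are uncorrelated.*

The worst-case gain therefore depends only on the number of dense regularizers. The exponent $2$ is neither better nor worse than any other.

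### 3.3 A Contraction Principle with Tuned Weights

Theorem 2 follows from Proposition 1 and the next inequality, which does not involve kernels.

**Theorem 4.** *Let $N$ be any seminorm on $\mathbb R^d$, let $r\in(0,\infty)^d$, and let $0<b_1<\dots<b_q$. The set $B$ of patterns that satisfy (5) for some $c>0$ obeys $\mathrm P_\epsilon(N(\epsilon)>1)\le2^q\,\mathrm P_\epsilon(B)$.*

Taking $q=1$, $b_1=1$ and $N(w)=\|\sum_jw_jz_j\|/t$ gives (1).

The classical contraction principle states that $\mathrm P_\epsilon(N(\epsilon)>1)\le2\,\mathrm P_\epsilon(N(w\epsilon)>1)$ for each fixed $w\ge\mathbf 1$ (Kahane, 1985; Ledoux and Talagrand, 1991, Theorem 4.4). It shows that each value of $\alpha$ fails on many patterns, but it leaves open that these sets have no pattern in common. Theorem 4 shows that their intersection satisfies the same lower bound. When $N$ is the absolute value of one linear functional, (1) can be obtained from the correlation inequality of Harris (1960). In general the violated functional changes with $\epsilon$, and we need a reflection argument that treats all functionals at once (Lemma 7).

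## 4 Gain of the Elastic Net at a Finite Sample Size

Admissible parameters make the fit on $I_0$ consistent. We now remove all restrictions on the parameters and ask what can be gained by accepting a distorted estimate. We consider rank-one kernels, for which (2) with $q=1$, $p_1=2$ is the ordinary elastic net.

Let $y=X\theta+\xi$. Here $X\in\mathbb R^{n\times M}$ is fixed, $X_{I_0}$ has full column rank, $\theta_{I_0}=r\epsilon$ and $\theta_{J_0}=0$. The signs $\epsilon$ are uniform. The noise vector is independent of $\epsilon$ and has the same law as $-\xi$; it may be zero. With $\Sigma=X^\top X/n$, the seminorm is
$$
N(w)=\|\Sigma_{J_0,I_0}\Sigma_{I_0,I_0}^{-1}w\|_\infty .
$$

For $\eta>0$, we say that *$\eta$-recovery* occurs if there are $\lambda_0>0$, $\lambda_1\ge0$, a minimizer $\hat\theta$ with support $I_0$, and a factor $s>0$ such that the relative errors $e_j=s\hat\theta_j/\theta_j-1$ satisfy
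$$
\max_{j\in I_0}|e_j|<1,\qquad\sum_{j\in I_0}e_j^2\le\eta^2 .
$$
The factor $s$ permits rescaling, as proposed by Zou and Hastie (2005). For $\eta^2\ge d$, $\eta$-recovery is the same as sign recovery, as one sees by taking $s$ small. Let $\pi_{\rm en}(\eta)$ be the probability that $\eta$-recovery does not occur.

The benchmark is again $\mathrm P_\epsilon(N(\epsilon)>1)$. By the KKT conditions, this is the failure probability of the optimally tuned lasso without noise, for every $\eta>0$.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $n$, $M$, $d$, $X$, $r$ and $\eta$,*
$$
\pi_{\rm en}(\eta)\ge2^{-\eta^2-C(1+\eta)}\,\mathrm P_\epsilon(N(\epsilon)>1).
$$

**Theorem 6.** *If $3\le\eta^2\le d<n$, there is a noiseless problem with $M=d+1$ columns of equal norm such that $N(\epsilon)>1$ for all $\epsilon$ and $\pi_{\rm en}(\eta)\le2^{3-\eta^2}$.*

Together, these theorems show that the supremum of $\mathrm P_\epsilon(N(\epsilon)>1)/\pi_{\rm en}(\eta)$ over all problems is $2^{\eta^2+O(1+\eta)}$. In particular, Theorem 2 needs its restriction on the parameters, since without it the gain can be exponential in $d$. Note that $\eta^2$ is a sum over $d$ coordinates, so for large $d$ a large gain is compatible with small errors in each coordinate.

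## 5 Conclusions

We quantified how much milder the elastic-net condition is than the block-$\ell_1$ condition.

1. With admissible parameters, each dense regularizer reduces the proportion of unrecoverable targets by a factor of at most two, and this factor is attained.
2. The reason is a contraction principle that keeps Kahane's constant when the weights are optimized along a ray.
3. For rank-one kernels and arbitrary parameters, the largest gain at total squared relative error $\eta^2$ is $2^{\eta^2+O(1+\eta)}$.

These results concern the obstruction to support recovery that persists for strong signals. They do not limit the benefits of the elastic net for prediction or for weak signals. Two problems remain open: the true size of the term $O(1+\eta)$, and a version of Theorem 5 for kernels of higher rank, where regularization can also rotate a component inside its space.

## Appendix A. Proofs of the Theorems

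Call $U\subseteq\mathbb R^d$ *increasing* if $y\in U$ whenever $x\in U$ and $\sum_{j\le k}y_j\ge\sum_{j\le k}x_j$ for all $k\le d$. Put $U^+=\{x\in U:\sum_jx_j\ge0\}$, which is increasing if $U$ is. We use two lemmas, proved in Appendix B.

**Lemma 7.** *For any finite family of increasing sets $U_i\subseteq\mathbb R^d$ and vectors $c_i\in\mathbb R^d$,*
$$
\mathrm P_\epsilon(\exists i:\ c_i\epsilon\in U_i)\le2\,\mathrm P_\epsilon(\exists i:\ c_i\epsilon\in U_i^+).
$$

**Lemma 8.** *Let $a,a'\in[0,\infty)^k$, and let $v\in[0,1]^k$ with $\|v\|_2\le\eta$. Then*
$$
\mathrm P_\epsilon\big(\langle a,\epsilon-v\rangle\ge0,\ \langle a',\epsilon-v\rangle\ge0\big)\ge\delta_\eta:=2^{-15-\eta^2}e^{-256\eta}.
$$

Lemma 8 is a lower bound of the kind proved by Montgomery-Smith (1990) for one Rademacher sum. We need it for two sums and with the exact coefficient of $\eta^2$.

**Proof (Theorem 4).** Multiplying $r$ by a positive constant only rescales each $\alpha_l$ and does not change $B$. After permuting coordinates we may thus assume $1<r_1\le\dots\le r_d$.

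For each pattern, choose a linear functional that is bounded above by $N$ and equals $N$ at that pattern. Let $\mathcal A\subset\mathbb R^d$ be the resulting finite set. Put $u^{(0)}=\mathbf 1$ and $u^{(l)}=r^{b_l}-\mathbf 1$ for $l\ge1$, and define
$$
B_l=\big\{\epsilon:\ \exists a\in\mathcal A\text{ with }\langle a,\epsilon\rangle>1\text{ and }\langle a,u^{(i)}\epsilon\rangle\ge0\text{ for }1\le i\le l\big\}.
$$
Then $B_0=\{N(\epsilon)>1\}$.

For $i<l$, the coordinates of $u^{(i)}/u^{(l)}$ are positive and nonincreasing. This is clear for $i=0$. For $i\ge1$ it holds because $(t^{b_l/b_i}-1)/(t-1)$ increases on $t>1$, by convexity. For any positive nonincreasing vector $z$, with $z_{d+1}=0$, we have
$$
\langle x,z\rangle=\sum_{k=1}^d(z_k-z_{k+1})\sum_{j\le k}x_j ,
$$
a nonnegative combination of partial sums. Hence the set
$$
U=\big\{x:\ \langle x,u^{(0)}/u^{(l)}\rangle>1,\ \langle x,u^{(i)}/u^{(l)}\rangle\ge0\text{ for }1\le i<l\big\}
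$$
is increasing. Lemma 7, applied to this set and the vectors $au^{(l)}$ with $a\in\mathcal A$, gives $\mathrm P_\epsilon(B_{l-1})\le2\,\mathrm P_\epsilon(B_l)$. Therefore $\mathrm P_\epsilon(B_0)\le2^q\,\mathrm P_\epsilon(B_q)$.

If $\epsilon\in B_q$, the corresponding $a$ satisfies $\langle a,r^{b_l}\epsilon\rangle\ge\langle a,\epsilon\rangle>1$ for all $l$. So $N(w_\alpha\epsilon)\ge(1+|\alpha|)\langle a,\epsilon\rangle$, and (5) holds with $c=\langle a,\epsilon\rangle-1$. Thus $B_q\subseteq B$. ∎

**Proof (Theorem 2).** Apply Theorem 4 to the seminorm (4), and then Proposition 1(2). If no pattern has $N(\epsilon)=1$, then (6) gives $\pi_0=\mathrm P_\epsilon(N(\epsilon)>1)$. Finally, $\pi_q\le\pi_0$ because the dense parameters may be set to zero. ∎

**Proof (Theorem 3).** Let the input consist of independent uniform signs $z_1,\dots,z_{q+2},z_+,z_-$. For large $L$, put $a_j=L^{-b_j^2}$ and $r_j=L^{2b_j}$ for $1\le j\le q$, and $r_{q+1}=r_{q+2}=1$. The active features are $\phi_j=z_j$ for $j\le q+2$. The two inactive features are
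$$
\phi_\pm=\tfrac23(z_{q+1}\pm z_{q+2})+\sum_{j=1}^qa_jz_j+\Big(\tfrac19-\sum_{j=1}^qa_j^2\Big)^{1/2}z_\pm .
$$
All features have unit $L_2(\Pi)$ norm and satisfy $\phi_m^2\le M$. Take $k_m=\phi_m\otimes\phi_m/M$, $f_j^*=r_j\phi_j/\sqrt M$, and any noise satisfying (A1). Then (A2–A4) hold, $\varphi_j=\sqrt M\phi_j$, and
$$
N(w)=\max_\pm\Big|\tfrac23(w_{q+1}\pm w_{q+2})+\sum_{j=1}^qa_jw_j\Big| .
$$
As $L\to\infty$, $N(\epsilon)\to4/3$ for every $\epsilon$. So $\pi_0=1$ for large $L$.

Suppose $\epsilon_l=-\epsilon_{q+1}$ for some $l\le q$. Take $\alpha_l=\frac23L^{-b_l^2}$ and set the other coordinates of $\alpha$ to zero. Since
$$
\alpha_la_jr_j^{b_l}=\tfrac23L^{-(b_j-b_l)^2},
$$
the sum over $j\le q$ in $N(w_\alpha\epsilon)$ tends to $\frac23\epsilon_l$. The last two coordinates of $w_\alpha$ tend to $1$. Hence $N(w_\alpha\epsilon)\to2/3$, and $f^\epsilon$ is recoverable for large $L$. Only the patterns with $\epsilon_1=\dots=\epsilon_{q+1}$ remain, so $\pi_q\le2^{-q}$. Theorem 2 gives equality. ∎

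**Proof (Theorem 5).** Order the coordinates so that $r_1\le\dots\le r_d$, and put $r_0=0$.

*(Step 1: a set of patterns on which recovery fails.)* For $m\in J_0$, write $X_m=X_{I_0}a_m+X_m^\perp$, with $X_m^\perp$ orthogonal to the active columns. Let $\mathcal A=\{\pm a_m\}$, so that $N(w)=\max_{a\in\mathcal A}\langle a,w\rangle$. Let $\mathcal V=\{v:\|v\|_\infty\le1,\ \|v\|_2\le\eta\}$.

Under $\eta$-recovery, $\hat\theta_{I_0}$ has signs $\epsilon$, and $s\hat\theta_{I_0}=r(\epsilon-v)$ for some $v\in\mathcal V$. The KKT conditions on $I_0$ read $X_{I_0}^\top(y-X\hat\theta)/n=\lambda_0\epsilon+\lambda_1\hat\theta_{I_0}$. Those on $J_0$ then give
$$
\Big|\lambda_0\langle a_m,\epsilon\rangle+\frac{\lambda_1}s\langle a_mr,\epsilon-v\rangle+\frac1n\langle X_m^\perp,\xi\rangle\Big|\le\lambda_0 .\tag{7}
$$
Define
$$
B=\Big\{\epsilon:\ \exists a\in\mathcal A\text{ with }\langle a,\epsilon\rangle>1\text{ and }\langle ar,\epsilon\rangle\ge\max_{v\in\mathcal V}\langle ar,v\rangle\Big\}.
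$$
Let $\epsilon\in B$, with $a=\pm a_m$. If $\pm\langle X_m^\perp,\xi\rangle\ge0$, then (7) fails for every choice of $\lambda$, $s$ and $v$. As in Wainwright (2009), the symmetry of the noise gives this event probability at least $1/2$. Hence $\pi_{\rm en}(\eta)\ge\mathrm P_\epsilon(B)/2$.

*(Step 2: the size of $B$.)* Fix $\epsilon$ and $a\in\mathcal A$ with $\langle a,\epsilon\rangle>1$. Let $v$ maximize $\langle ar,v\rangle$ over $\mathcal V$. We may take $a_jv_j\ge0$ for all $j$, with $v_j=0$ where $a_j=0$. Choose $k\in\{0,\dots,d\}$ to maximize $t_k=\sum_{j\le k}a_j(\epsilon_j-v_j)$. Then
$$
\sum_{j>k}a_j(\epsilon_j-v_j)\le0,\qquad\sum_{j\le k}r_ja_j(\epsilon_j-v_j)=\sum_{i=0}^{k-1}(r_{i+1}-r_i)(t_k-t_i)\ge0 .
$$
Suppose $\epsilon'$ agrees with $\epsilon$ in the first $k$ coordinates and satisfies
$$
\sum_{j>k}a_j(\epsilon_j'-v_j)\ge0,\qquad\sum_{j>k}r_ja_j(\epsilon_j'-v_j)\ge0 .
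$$
Then $\langle a,\epsilon'\rangle\ge\langle a,\epsilon\rangle>1$ and $\langle ar,\epsilon'\rangle\ge\langle ar,v\rangle$, so $\epsilon'\in B$. After reversing the coordinates with $a_j<0$, Lemma 8 gives $\mathrm P_\epsilon(B\mid\epsilon_1,\dots,\epsilon_k)\ge\delta_\eta$.

So the martingale $\mathrm P_\epsilon(B\mid\epsilon_1,\dots,\epsilon_k)$, $0\le k\le d$, reaches the level $\delta_\eta$ whenever $N(\epsilon)>1$. Doob's maximal inequality yields $\mathrm P_\epsilon(N(\epsilon)>1)\le\mathrm P_\epsilon(B)/\delta_\eta$. With Step 1, this proves the theorem. ∎

**Proof (Theorem 6).** Let $k$ be the largest odd integer at most $\eta^2$, and let $u\in\mathbb R^d$ be the indicator of the first $k$ coordinates. For small $\delta>0$, let $G=\Sigma_{I_0,I_0}$ be block diagonal with blocks
$$
\mathrm I_k-(1-\delta)\mathbf 1\mathbf 1^\top/k\qquad\text{and}\qquad g\,\mathrm I_{d-k},\qquad\text{where }g=1-(1-\delta)/k .
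$$
All diagonal entries equal $g$, and $Gu=\delta u$. Let $X_{d+1}=2X_{I_0}u+X^\perp$, where $X^\perp$ is orthogonal to the active columns and is chosen so that $\|X_{d+1}\|^2/n=g$. This is possible once $4k\delta<g$. Since $k$ is odd, $N(\epsilon)=2|\langle u,\epsilon\rangle|\ge2$.

Take $r=\mathbf 1$, $\lambda_0=\delta^{2/3}$ and $\lambda_1=\delta^{1/3}$, and set
$$
\hat\theta_{I_0}=(G+\lambda_1)^{-1}(G-\lambda_0)\epsilon,\qquad\hat\theta_{d+1}=0 .
$$
As $\delta\to0$, $\hat\theta_{I_0}\to\epsilon-\bar\epsilon u$, where $\bar\epsilon=\langle u,\epsilon\rangle/k$.

Suppose the first $k$ signs are not all equal, so that $|\bar\epsilon|<1$. For small $\delta$, $\hat\theta_{I_0}$ then has signs $\epsilon$. It satisfies the KKT equation $G(\epsilon-\hat\theta_{I_0})=\lambda_0\epsilon+\lambda_1\hat\theta_{I_0}$. The inactive column satisfies its KKT inequality because
$$
|2u^\top G(\epsilon-\hat\theta_{I_0})|=O(\delta)<\lambda_0 .
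$$
So $\hat\theta$ is the minimizer. With $s=1$, we have $\max_j|e_j|\to|\bar\epsilon|<1$ and $\sum_je_j^2\to k\bar\epsilon^2<\eta^2$. Hence $\pi_{\rm en}(\eta)\le2^{1-k}\le2^{3-\eta^2}$ for small $\delta$. ∎

## Appendix B. Proofs of Lemmas 7 and 8

**Proof (Lemma 7).** We prove the following stronger claim by induction on $k\ge0$. For increasing sets $U_i\subseteq\mathbb R^{k+1}$, vectors $c_i\in\mathbb R^k$, real numbers $u_i$, and $\epsilon$ uniform on $\{\pm1\}^k$,
$$
\mathrm P\big(\exists i:(c_i\epsilon,|u_i|)\in U_i\big)\le\sum_{\tau=\pm1}\mathrm P\big(\exists i:(c_i\epsilon,\tau u_i)\in U_i^+\big).\tag{8}
$$
The lemma follows from the case $k=d-1$, with $u_i$ the last coordinate of the given vector, because $(x,\pm u_i)\in U_i$ implies $(x,|u_i|)\in U_i$.

For $k=0$, $|u_i|\in U_i$ implies $|u_i|\in U_i^+$, and $|u_i|=\tau u_i$ for some $\tau$. So (8) holds. Now let $k\ge1$.

*(Step 1: we may assume that all $u_i\ge0$.)* Let $E_\tau$ be the events on the right of (8). Let $E_\tau'$ be the same events with $|u_i|$ in place of $u_i$. Clearly $E_+'\subseteq E_+\cup E_-$. Since each $U_i^+$ is increasing, also $E_-'\subseteq E_+\cap E_-$. Hence
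$$
\mathrm P(E_+')+\mathrm P(E_-')\le\mathrm P(E_+)+\mathrm P(E_-),
$$
while the left side of (8) is unchanged by the replacement.

*(Step 2: merging the last two coordinates.)* Write $c_i=(c_i',a_i)$ and $\epsilon=(\epsilon',\epsilon_k)$. The sets
$$
V_i=\{(x,z)\in\mathbb R^{k-1}\times\mathbb R:\ (x,\,z-u_i,\,u_i)\in U_i\}
$$
are increasing. If $(c_i\epsilon,u_i)\in U_i$, then $(c_i'\epsilon',\epsilon_ka_i+u_i)\in V_i$, and so $(c_i'\epsilon',|\epsilon_ka_i+u_i|)\in V_i$.

Condition on $\epsilon_k$ and apply the induction hypothesis to the sets $V_i$ and the real numbers $\epsilon_ka_i+u_i$. The left side of (8) is then at most
$$
\sum_{\tau=\pm1}\mathrm P\big(\exists i:(c_i'\epsilon',\tau\epsilon_ka_i+\tau u_i)\in V_i^+\big)=\sum_{\tau=\pm1}\mathrm P\big(\exists i:(c_i'\epsilon',\epsilon_ka_i+\tau u_i)\in V_i^+\big).
$$
The equality holds because $(\epsilon',\tau\epsilon_k)$ has the same law as $(\epsilon',\epsilon_k)$. The last membership means that
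$$
\big(c_i'\epsilon',\ \epsilon_ka_i+(\tau-1)u_i,\ u_i\big)\in U_i^+ .
$$
The vector $(c_i'\epsilon',\epsilon_ka_i,\tau u_i)$ has the same partial sums as this one, except that its $k$-th partial sum is larger by $(1-\tau)u_i\ge0$. It therefore lies in $U_i^+$ too. This proves (8). ∎

**Proof (Lemma 8).** Let $Q$ be the product measure on $\{\pm1\}^k$ with mean $v$.

*(Step 1: each event has $Q$-probability at least $2^{-7}$.)* This is a small-deviation bound of the type studied by Feige (2006), and we give a direct proof. Under $Q$, the variable $\zeta_j=(1-\epsilon_j)/2$ is Bernoulli with mean $\mu_j=(1-v_j)/2\le1/2$. The first event is $\sum_ja_j(\zeta_j-\mu_j)\le0$. Order the coordinates so that $a_1\ge a_2\ge\cdots$, and note that $1-\mu_j\ge4^{-\mu_j}$.

If $\sum_j\mu_j<1$, all $\zeta_j$ vanish with probability at least $1/4$, which suffices. Otherwise let $m$ be the least index with $\sum_{j\le m}\mu_j\ge1$. This sum is at most $3/2$. So, with probability at least $1/8$, $\zeta_1=\dots=\zeta_m=0$, and then $\sum_{j\le m}a_j(\zeta_j-\mu_j)\le-a_m$.

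By independence, it remains to show that $Y=\sum_{j>m}a_j(\zeta_j-\mu_j)$ satisfies $Q(Y\le a_m)\ge1/16$. If $\mathrm EY^2\le a_m^2$, this follows from Cantelli's inequality. Otherwise, since the summands are bounded by $a_m$,
$$
\mathrm EY^4\le3(\mathrm EY^2)^2+a_m^2\,\mathrm EY^2\le4(\mathrm EY^2)^2 .
$$
Hölder's inequality then gives $(\mathrm E|Y|)^2\ge(\mathrm EY^2)^3/\mathrm EY^4\ge\mathrm EY^2/4$. As $Y$ is centered, the Cauchy–Schwarz inequality gives $(\mathrm E|Y|)^2\le4\,\mathrm EY^2\,Q(Y\le0)$. So $Q(Y\le0)\ge1/16$. The same argument applies to $a'$.

*(Step 2: change of measure.)* Harris's inequality states that coordinatewise nondecreasing events are nonnegatively correlated under a product measure. The intersection $E$ of our two events therefore has $Q(E)\ge2^{-14}$.

The log-likelihood ratio $\Lambda=\sum_j\log(1+v_j\epsilon_j)$ of $Q$ with respect to $\mathrm P_\epsilon$ satisfies
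$$
\mathrm E_Q\Lambda=\sum_j\sum_{i\ge1}\frac{v_j^{2i}}{2i(2i-1)}\le\eta^2\log2,\qquad\mathrm{Var}_Q\Lambda=\sum_{j:\,v_j<1}(1-v_j^2)\,\mathrm{artanh}^2v_j\le\eta^2 .
$$
The second bound uses $\mathrm{artanh}\,t\le t/\sqrt{1-t^2}$. By Chebyshev's inequality, $\Lambda\le\eta^2\log2+256\eta$ outside a set of $Q$-probability at most $2^{-16}$. Hence $\mathrm P_\epsilon(E)\ge\mathrm E_Q[e^{-\Lambda}1_E]\ge\delta_\eta$. ∎

## Appendix C. Proof of Proposition 1

As in Bach (2008) and Suzuki et al. (2011), we solve the problem restricted to $I_0$ and then test the KKT conditions on $J_0$. Changing the sign of $f_j^*$ changes the sign of $\varphi_j$, so it suffices to treat $\epsilon=\mathbf 1$.

Equip $\mathbb R^n$ with the inner product $n^{-1}\sum_iu_iv_i$. Let $S_m:\mathcal H_m\to\mathbb R^n$ be evaluation at the sample points, and let $Sh=\sum_{j\in I_0}S_jh_j$. Write $\ell=|\lambda|$. The positive constants $c$ and $C$ below do not depend on $n$ or $\lambda$.

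**Lemma 9.** *Assume (A1–A4). For an admissible sequence, let $\tilde f$ be any minimizer of (2) subject to $f_m=0$ for $m\in J_0$. Then $\|\tilde f_j-f_j^*\|_{\mathcal H_j}\to0$ in probability for $j\in I_0$, and for $m\in J_0$,*
$$
S_m^*(y-S\tilde f)=\sum_{j=1}^d\psi_\lambda'(r_j)\,T_m\varphi_j+o_p(\ell).
$$

**Proof.** Each of $S^*S-\iota^*\iota$, $S_m^*S-T_m\iota$ and $S^*\xi$ is an average of i.i.d. centered terms with finite second moment, in Hilbert–Schmidt or Hilbert norm. Their norms are therefore $O_p(n^{-1/2})=o_p(\ell)$. Also $c\ell\le\psi_\lambda'(r_j)\le C\ell$.

*(Step 1: consistency.)* Put $h=\tilde f-f^*$. The optimality of $\tilde f$ and the convexity of $\psi_\lambda$ give
$$
\tfrac12\|Sh\|^2+\sum_j\psi_\lambda'(r_j)(\|\tilde f_j\|-r_j)\le\langle S^*\xi,h\rangle\le o_p(\ell)\|h\| .\tag{9}
$$
Dividing by $\ell$ shows that $\|h\|=O_p(1)$. Hence $\|Sh\|^2=\|\iota h\|^2+o_p(\ell)$.

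Let $\Delta_j=\|\tilde f_j\|-\langle f_j^*,\tilde f_j\rangle/r_j\ge0$. By (3), $\|\tilde f_j\|-r_j=\Delta_j+\langle\varphi_j,\iota h\rangle$. So (9) implies
$$
\tfrac12\|\iota h\|^2+c\ell\sum_j\Delta_j\le C\ell\|\iota h\|+o_p(\ell)\le\tfrac14\|\iota h\|^2+o_p(\ell).
$$
Thus $\iota h$ and all $\Delta_j$ tend to zero in probability. It follows that $\langle f_j^*,h_j\rangle\to0$ and $\|\tilde f_j\|\to r_j$, and so
$$
\|h_j\|^2=\|\tilde f_j\|^2-r_j^2-2\langle f_j^*,h_j\rangle\to0 .
$$
These bounds are uniform over the restricted minimizers.

*(Step 2: the residual.)* With probability tending to one, all $\tilde f_j$ are nonzero. Then $S^*(y-S\tilde f)=W\tilde f$, where $W=\mathrm{Diag}(\omega_j)$ and
$$
\omega_j=\psi_\lambda'(\|\tilde f_j\|)/\|\tilde f_j\|=(1+o_p(1))\,\psi_\lambda'(r_j)/r_j .
$$
In particular, we may assume $c\ell\le\omega_j\le C\ell$. Solving for $\tilde f$ gives
$$
y-S\tilde f=Sg+R_\omega\xi,\qquad g=(S^*S+W)^{-1}Wf^*,\qquad R_\omega=\Big(\mathrm I+\sum_j\omega_j^{-1}S_jS_j^*\Big)^{-1}.
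$$

*(Step 3: the signal term.)* By (3), $Wf^*=\iota^*\varphi$, where $\varphi=\sum_j\omega_jr_j\varphi_j\in L_0$ and $\|\varphi\|\le C\ell$. Pairing the equation $(S^*S+W)g=\iota^*\varphi$ with $g$ yields
$$
\|\iota g\|^2+(c\ell-o_p(\ell))\|g\|^2\le C\ell\|\iota g\| .
$$
So $\|\iota g\|=O_p(\ell)$ and $\|g\|=O_p(\sqrt\ell)$. The element $z=(\iota g-\varphi)/\ell$ of $L_0$ is thus $O_p(1)$. The same equation gives
$$
\iota^*z=-\ell^{-1}(W+S^*S-\iota^*\iota)g=o_p(1).
$$

For every $\delta>0$ there is $C_\delta$ such that $\|T_mu\|\le\delta\|u\|+C_\delta\|\iota^*u\|$ for all $u\in L_0$. Otherwise there would be unit vectors $u_k\in L_0$ with $\iota^*u_k\to0$ and $\|T_mu_k\|>\delta$. They would converge weakly to zero, since the range of $\iota$ is dense in $L_0$. This contradicts the compactness of the Hilbert–Schmidt operator $T_m$.

Hence $T_mz=o_p(1)$, and
$$
S_m^*Sg=T_m\iota g+o_p(\ell)=T_m\varphi+o_p(\ell)=\sum_j\psi_\lambda'(r_j)T_m\varphi_j+o_p(\ell).
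$$

*(Step 4: the noise term.)* Since $\omega$ depends on $\xi$, we need a uniform bound. If an operator $A$ on $\mathbb R^n$ depends only on the inputs and has norm at most one, then
$$
\mathrm E\|S_m^*A\xi\|^2\le\frac{\sigma^2}{n^2}\,\mathrm E\sum_ik_m(x_i,x_i)\le\frac{\sigma^2}n .\tag{10}
$$
Fix a deterministic vector $\omega^0$ with positive entries. Put $R=R_{\omega^0}$ and $A_j=R^{1/2}S_jS_j^*R^{1/2}/\omega_j^0$. All of these operators have norm at most one. Consider the box of vectors $\omega$ for which $t_j=1-\omega_j^0/\omega_j$ lies in $[0,1/(2d)]$ for all $j$. On this box,
$$
R_\omega=R^{1/2}\sum_{k\ge0}\Big(\sum_jt_jA_j\Big)^kR^{1/2}.
$$
Expand the $k$-th power into $d^k$ products and apply (10) to each. The supremum of $\|S_m^*R_\omega\xi\|$ over the box then has expectation at most $\sum_k2^{-k}\sigma/\sqrt n=2\sigma/\sqrt n$.

By admissibility, there are deterministic numbers $\ell_n$ with $\sqrt n\,\ell_n\to\infty$ and $\mathrm P(\ell\ge\ell_n)\to1$. For each $i\ge0$, the set $[c2^i\ell_n,\,C2^{i+1}\ell_n]^d$ is covered by a number of such boxes that depends on neither $i$ nor $n$. Therefore
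$$
\mathrm E\sup_{t\ge\ell_n}\ \sup_{\omega\in[ct,Ct]^d}\frac{\|S_m^*R_\omega\xi\|}t\le C'\sum_{i\ge0}\frac1{2^i\ell_n\sqrt n}\to0
$$
for a constant $C'$. So $S_m^*R_\omega\xi=o_p(\ell)$. Together with Steps 2 and 3, this proves the lemma. ∎

**Proof (Proposition 1).** Put $\alpha_l=\lambda_l/\lambda_0$. Then $\psi_\lambda'(r)=\lambda_0w_\alpha$ and $\ell=\lambda_0(1+|\alpha|)$. By Lemma 9,
$$
\max_{m\in J_0}\|S_m^*(y-S\tilde f)\|=\lambda_0N(w_\alpha)+o_p(\ell).\tag{11}
$$
The KKT conditions say that $\tilde f$ minimizes (2) if and only if the left side of (11) is at most $\lambda_0$.

For the first assertion, take $\lambda=n^{-1/4}(1,\alpha)$. With probability tending to one, the left side of (11) is strictly less than $\lambda_0$, so $\tilde f$ minimizes (2). All minimizers have the same residual, because the loss is strictly convex in the fitted values. The strict inequality therefore forces all of them to vanish on $J_0$. They are then restricted minimizers, and by Lemma 9 they have support $I_0$ with probability tending to one.

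For the second assertion, (5) makes the left side of (11) at least $\lambda_0+(c-o_p(1))\ell$. A minimizer with support $I_0$ would be a restricted minimizer satisfying the KKT conditions on $J_0$. With probability tending to one, there is none. ∎
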